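# The exact minimax rate for estimating the conditional misclassification probability of a distance-based classifier under kurtosis and density bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the conditional misclassification probability of the Euclidean distance-based classifier can be estimated from its training data. Let $p$ be the dimension and $n$ the sample size of the population whose error is estimated. We assume that every standardized one-dimensional projection of this population has fourth moment at most $\kappa$ and density at most $M$, where $3\le\kappa\le M\le n^{1/7}$. The dimension, the mean, the nonzero covariance matrix and the other population are arbitrary. The minimax mean squared error (MSE) is then of exact order $\sqrt{\log(1+\min\{\kappa,p\})}/n$, and one estimator attains it without knowing $\kappa$ or $M$. Thus the rate $1/n$ is attainable exactly when the kurtosis bound or the dimension stays bounded. Over the same class, leave-one-out cross-validation has worst-case MSE of order at least $n^{-1/2}$, and the plug-in estimator based on the normal approximation is inconsistent.

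*Key words and phrases.* conditional probability of misclassification, cross-validation, kurtosis, minimax lower bound.

## 1. Introduction

An observation $x\in\mathbb R^p$ is to be assigned to one of two populations, $G_1$ and $G_2$. From $G_\ell$ we have a random sample $x_{\ell1},\dots,x_{\ell n_\ell}$ with $n_\ell\ge2$, sample mean $\bar x_\ell$ and unbiased sample covariance matrix $S_\ell$. The two samples are independent. Chan and Hall [5] and Aoshima and Yata [1] studied the discriminant function

$$W(x)=\{2x-(\bar x_1+\bar x_2)\}^\top(\bar x_1-\bar x_2)+n_1^{-1}\operatorname{tr}(S_1)-n_2^{-1}\operatorname{tr}(S_2),$$

which selects $G_1$ when $W(x)>0$. Exchanging the populations changes the sign of $W$, so we treat the errors on $G_1$ and write $n=n_1$. The trained rule has the conditional misclassification probability

$$L=\Pr(W(x)\le0\mid\text{training data}),\qquad x\sim G_1,$$

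whose expectation is denoted by $e(2|1)$.

Watanabe, Hyodo, Yamada and Seo [15] proved that a plug-in estimator and leave-one-out cross-validation (CV) are consistent for $e(2|1)$; see [14] for normal populations. They assumed a fixed kurtosis, the eigenvalue condition $\operatorname{tr}(\Sigma_\ell^4)/\{\operatorname{tr}(\Sigma_\ell^2)\}^2\to0$ on the covariance matrices, and conditions on the mean difference. They compared the MSEs by simulation. Their eigenvalue condition excludes the strongly spiked models of Aoshima and Yata [2].

Without such conditions, the classical bounds for conditional errors are of two kinds. Vapnik–Chervonenkis theory gives resubstitution an MSE of order $p/n$ for linear rules [7], which says nothing when $p>n$. Devroye and Wagner [8] proved an $O(n^{-1/2})$ bound on the MSE of CV for potential function rules, and showed that this order cannot be improved. Nachum, Urbanke and Weinberger [12] gave lower bounds for $k$-fold CV. These lower bounds concern CV alone.

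Our objective is the best MSE for $L$ over all estimators, with no condition on the eigenvalues or the means. For continuous populations satisfying the bounds of Section 2.1, we find it up to absolute constants.

Section 2 gives the model, the lower bound and an estimator that attains it. Section 3 examines the two estimators of [15], and Section 4 concludes. The Appendix contains the lemmas and the main proofs.

## 2. Minimax estimation of misclassification probability

### 2.1. Statistical model

Let $G_1$ have mean $\mu_1$ and covariance matrix $\Sigma\ne0$, possibly singular. We write $G_1\in\mathcal P_p(\kappa,M)$ if the following hold for $x\sim G_1$ and every $u$ with $u^\top\Sigma u=1$.

(K) $\mathrm E\{u^\top(x-\mu_1)\}^4\le\kappa$.

(D) $u^\top x$ has a density bounded by $M$.

The population $G_2$ is arbitrary. Throughout, we assume

$$3\le\kappa\le M\le n^{1/7},\tag{2.1}$$

and $C$ and $c$ denote positive absolute constants.

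Normal populations belong to $\mathcal P_p(3,3)$. In model (C2) of [15], $x=\Sigma^{1/2}z+\mu_1$, where the $z_i$ are independent and standardized with $\mathrm E(z_i^4)=\kappa_4+3$. Then (K) holds with $\kappa=3+\max(\kappa_4,0)$. If the $z_i$ have densities bounded by $M_0$, every linear combination with a unit coefficient vector has density at most $\sqrt2M_0$ [13, Theorem 1.2], which gives (D).

### 2.2. Lower bound for all estimators

**Theorem 2.1.** *Assume (2.1), and let $n$ exceed an absolute constant. For every $p\ge1$, every $n_2\ge2$ and every estimator $\tilde L$,*

$$\sup_{G_1\in\mathcal P_p(\kappa,M),\ G_2}\mathrm E(\tilde L-L)^2\ge c\,\frac{\sqrt{\log(1+\min\{\kappa,p\})}}{n}.$$

*Proof.* See Appendix B.

The proof reduces the problem to estimating a normal mixture density at a point. The square root of a logarithm is known in that setting from Kim [10], and our priors use the same kind of Fourier perturbation.

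### 2.3. An estimator that attains the bound

Put $m=\lfloor n/12\rfloor$. From the first sample, take the following disjoint groups:

- $m$ observations, with mean $x_*$;
- $8m$ observations, paired to form differences $d_{rk}$ $(0\le r\le3,\ 1\le k\le m)$;
- $m$ reference observations $y_1,\dots,y_m$;
- one observation $x_0$;
- $m$ test observations $x_1,\dots,x_m$.

The classifier $W$ is still trained on all the data. Define

$$\gamma(x)^2=\operatorname*{median}_{r=1,2,3}\ \frac12\sum_{k=1}^m\{(x-x_*)^\top d_{rk}\}^2,\qquad q(x)=\frac{x-x_*}{\gamma(x)},\qquad Z(x)=\frac{nW(x)}{2\gamma(x)}.$$

We approximate a frequency $u\in\mathbb R^p$ by one of the vectors $a_{lb}=l\,q(y_b)$, where $l\in\mathbb Z$ and $1\le b\le m$. Let

$$\Psi(u)=(e^{\mathrm iu^\top d_{0k}})_{k=1}^m\in\mathbb C^m=\mathbb R^{2m},\qquad\lambda_{lb}=2\log\{(1+|l|)b\}.$$

With an independent $\zeta\sim\mathcal N(0,16I_{2m})$, let $\hat a(u)$ be the vector $a_{lb}$ that minimizes

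$$|\Psi(u)+\zeta-\Psi(a_{lb})|^2+64\lambda_{lb}.$$

Here $|\cdot|$ is the Euclidean norm, and ties are broken by a fixed ordering. Put $\hat a_t(x)=\hat a(tq(x))$ for $t>1$ and $\hat a_t(x)=0$ for $t\le1$. Our estimator is

$$\hat L=\frac12-\frac1{\pi m}\sum_{j=1}^m\int_0^{n^7}\mathrm E_\zeta\sin\Big[tZ(x_j)-\{tq(x_j)-\hat a_t(x_j)\}^\top(x_j-x_0)\Big]\frac{dt}t.\tag{2.2}$$

The choice $\hat a_t=tq$ would give a Fourier form of resubstitution. The choice $\hat a_t=0$ would replace $x_j$ by $x_0$ in the linear part of its own score, much as CV does. Estimator (2.2) keeps the contribution of $x_j$ at those frequencies that it shares with other observations.

Drukh and Mansour [9] combined deleted and empirical estimates in the setting of cell probabilities. The use of Gaussian noise to make a selection insensitive to its input comes from differential privacy [4].

**Theorem 2.2.** *Assume (2.1). For every $p$, every $G_1\in\mathcal P_p(\kappa,M)$, every $G_2$ and every $n_2\ge2$,*

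$$\mathrm E(\hat L-L)^2\le C\,\frac{\sqrt{\log(1+\min\{\kappa,p\})}}{n}.$$

*Proof.* See Appendix C.

**Corollary 2.1.** *Let $G_1$ satisfy (C2) of [15] with $\Sigma\neq0$, fixed $\kappa_4$, and densities of the $z_i$ bounded by a fixed constant. Then, as $n\to\infty$,*

$$\mathrm E(\hat L-L)^2=O(n^{-1}),\qquad\mathrm E(\hat L)-e(2|1)=O(n^{-1/2}),$$

*uniformly in $p$, $\mu_1$, $\Sigma$, $G_2$ and $n_2$.*

None of the conditions (A1)–(A4) of [15] is needed here.

## 3. Comparison with the existing estimators

Let $c(2|1)$ be the proportion of the first sample that has a negative score when left out of the training data. Let $\widehat{e(2|1)}=\Phi(-\hat\mu/\hat\sigma_1)$ be the plug-in estimator of [15], in which $\hat\mu$ and $\hat\sigma_1^2$ estimate the mean and variance of $W$. The examples below violate the eigenvalue condition of [15]. The first uses a near tie, as in [8].

**Proposition 3.1.** *For every $p$, there are fixed populations with $G_1\in\mathcal P_p(3,3)$ for which (i) holds, and others for which (ii) holds.*

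(i) $\mathrm E\{c(2|1)-L\}^2\ge cn^{-1/2}$ *for all large $n$.*

(ii) *For $n_2\ge4$, $\widehat{e(2|1)}-L$ tends in probability to a positive constant as $n\to\infty$.*

*Proof.* By adding zero coordinates, we may take $p=1$.

(i) Let $G_1=\mathcal N(0,1)$, and let $G_2$ be the point mass at $0$. Consider the event that $|n\bar x_1|\le0.1$, that $0.5\le S_1\le1.4$, and that at least $0.3n$ residuals exceed $1.01$ in absolute value. The residuals are independent of $\bar x_1$, so this event has probability at least $cn^{-1/2}$. On it,

$$L=\Phi\{-(S_1-n\bar x_1^2)/(2n|\bar x_1|)\}<0.03.$$

Whenever $|x_{1j}|\ge1$, the leave-one-out score multiplied by $n-1$ is at most $2x_{1j}(n\bar x_1-x_{1j})+1.5<0$. Hence $c(2|1)\ge0.3$.

(ii) Let $G_1$ be uniform on $[-1,1]$, and let $G_2$ be the point mass at $3$. Then $L\to0$, $\hat\mu\to9$ and $\hat\sigma_1^2\to12$ in probability. □

## 4. Conclusion

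Under (K), (D) and (2.1), the minimax MSE for the conditional misclassification probability has order $\sqrt{\log(1+\min\{\kappa,p\})}/n$ (Theorems 2.1 and 2.2). Neither estimator of [15] attains it (Proposition 3.1).

The optimality statement concerns $L$ and the class $\mathcal P_p(\kappa,M)$. We do not claim it for $e(2|1)$, for discrete populations, or outside the range (2.1). Estimator (2.2) was designed to identify the rate, and its constants and computational cost have not been optimized.

## Appendix

We may assume that $n$ exceeds an absolute constant, since $|\hat L|\le C\log n$.

### A. Preliminary

In this section $G_1\in\mathcal P_p(\kappa,M)$, and $x,x'$ are independent new observations from $G_1$. Write

$$\tilde x=x-\mu_1,\qquad F^2=\operatorname{tr}(\Sigma^2),\qquad\|u\|^2=m\,u^\top\Sigma u,\qquad\phi(u)=\mathrm Ee^{\mathrm iu^\top x},$$

$$\rho(u)^2=m\{1-|\phi(u)|^2\},\qquad Q(u)=\sum_{k=1}^m|e^{\mathrm iu^\top d_{0k}}-1|^2.$$

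Then $|\Psi(u)-\Psi(u')|^2=Q(u-u')$ and $\mathrm EQ(u)=2\rho(u)^2$.

**Lemma A.1.** *The following hold.*

(i) $\frac12\min\{\|u\|^2,\sqrt m\}\le\rho(u)^2\le\|u\|^2$.

(ii) *If $\rho(u)^2\le8\log m$, then $\Pr\{Q(u)>2\rho(u)^2+8\}\le1/m$.*

(iii) *For every fixed $a\in\mathbb R^p$ and $\eta>0$, $\Pr\{(x-a)^\top\Sigma(x-a)\le\eta^2F^2\}\le CM\eta$.*

*Proof.* (i) Let $\theta=(u^\top\Sigma u)^{1/2}>0$ and $Y=u^\top(x-x')/\theta$. Then $\rho(u)^2=m\mathrm E(1-\cos\theta Y)$, $\mathrm EY^2=2$ and $\mathrm EY^4\le4\kappa$. Taylor's inequalities give

$$\theta^2-\kappa\theta^4/6\le\rho(u)^2/m\le\theta^2.$$

It remains to prove the lower bound when $\theta^2>1/\kappa$. Put $\eta=\min(\theta,1)/(24M)$. The set of $y\in[-2,2]$ for which $\theta y$ lies within $\eta$ of $2\pi\mathbb Z$ has length at most $6\eta/\min(\theta,1)$. By (D), $Y$ belongs to it with probability at most $1/4$. Since $\Pr(|Y|\le2)\ge1/2$,

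$$\rho(u)^2\ge m(1-\cos\eta)/4\ge cm/(\kappa M^2)\ge\sqrt m.$$

(ii) By (i), $\|u\|^2\le16\log m$. The summands of $Q(u)$ lie in $[0,4]$, and their total variance $v$ is at most $4\kappa\|u\|^4/m\le m^{-1/2}$. Bennett's inequality bounds the probability by $(ev/32)^2\le1/m$.

(iii) Let $g\sim\mathcal N(0,\Sigma)$ be independent of $x$. The Paley–Zygmund inequality gives $\Pr(g^\top\Sigma g\ge F^2/2)\ge1/12$. For $x$ in the event $\mathcal E$ under consideration, $\Pr(|g^\top(x-a)|>5\eta F\mid x)\le1/25$. Applying (D) conditionally on $g$, we get

$$(1/12-1/25)\Pr(\mathcal E)\le\Pr\{|g^\top(x-a)|\le5\eta F,\ g^\top\Sigma g\ge F^2/2\}\le10\sqrt2M\eta.\qquad\square$$

The next lemma follows the usual argument for complexity penalties [3].

**Lemma A.2.** *Fix $u$ and all the vectors $a_{lb}$. For every $(l,b)$ and $r\in\{1,2,4\}$,*

$$\mathrm E\rho(\hat a(u)-u)^{2r}\le C(1+\|a_{lb}-u\|^2+\lambda_{lb})^r.$$

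*Proof.* Put $X(a)=\{|\Psi(u)+\zeta-\Psi(a)|^2-|\zeta|^2\}/64$. Given the $d_{0k}$, this variable is normal, with mean and variance both equal to $Q(a-u)/64$. The inequalities $e^{-t}\le1-t/2$ and $e^t\le1+2t$ on $[0,1]$ give

$$\mathrm Ee^{-X(a)}\le e^{-\rho(a-u)^2/128},\qquad\mathrm Ee^{X(a)}\le e^{\|a-u\|^2}.$$

Hence $\Xi=\sum_{l,b}\exp\{\rho(a_{lb}-u)^2/128-X(a_{lb})-\lambda_{lb}\}$ satisfies $\mathrm E\Xi\le\sum e^{-\lambda_{lb}}\le4$. By the definition of $\hat a(u)$, for every $(l,b)$,

$$\exp\{\rho(\hat a(u)-u)^2/128\}\le\Xi\exp\{X(a_{lb})+\lambda_{lb}\}.$$

Taking square roots and using the Cauchy–Schwarz inequality, we obtain

$$\mathrm E\exp\{\rho(\hat a(u)-u)^2/256\}\le2\exp\{(\|a_{lb}-u\|^2+\lambda_{lb})/2\}.$$

The moment bounds follow by integrating the resulting tail bound. □

Let $\mathscr F$ be generated by $x_*$, the $d_{rk}$ with $r\ge1$, and the second sample. Given $\mathscr F$, the function $q$ is non-random. Put $s=\sum_{j=1}^mx_j$ and

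$$\tau(x,t)=\mathrm E_\zeta\exp\{\mathrm itq(x)^\top x_0+\mathrm i\hat a_t(x)^\top(x-x_0)\}.$$

For a complex function $\nu(x,t)$, define $D(\nu)=m^{-1}\sum_{j=1}^mY_j-Y_0$, where

$$Y_j=\int\nu(x_j,t)\tau(x_j,t)e^{\mathrm itq(x_j)^\top(s-x_j)}dt,\qquad Y_0=\mathrm E_x\int\nu(x,t)e^{\mathrm itq(x)^\top s}dt.$$

**Lemma A.3.** *Work conditionally on $\mathscr F$. Let $\mathcal G$ be a set on which $1/2\le\|q(x)\|\le2$. Suppose that, for some $K\ge3$ and all $v$,*

$$\mathrm E\{I(x\in\mathcal G)(v^\top\tilde x)^4\}\le K(v^\top\Sigma v)^2.$$

*Let $\nu$ vanish outside $\mathcal G\times(0,n^7]$. Its modulus is non-random, and its argument may depend on all the data except the test observations. Then*

$$\mathrm E|D(\nu)|^2\le\frac Cm\,\mathrm E_x\int|\nu(x,t)|^2\Lambda_K(t)\,dt,$$

*where $\Lambda_K(t)=1$ for $t\le1$ and $\Lambda_K(t)=\min\{t^2,\log(Kt)\}$ for $t>1$.*

*Proof.* We may treat the intervals $\mathcal T=(0,1]$ and $\mathcal T=(1,n^7]$ separately. For a vector $u'$, put $\Delta(x)=\min_{t\in\mathbb R}\|tq(x)-u'\|$. Lemma A.1(i) gives, for $x\in\mathcal G$,

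$$\int_{\mathcal T}e^{-\rho(tq(x)-u')^2/8}dt\le Ce^{-\Delta(x)^2/16}+\frac1m.\tag{A.1}$$

We also have $|\phi(u)|^{m-2}\le e^{-\rho(u)^2/4}$.

*Step 1: the second moment.* Expanding the squares, with Jensen's inequality for $Y_0$, and using (A.1), we get

$$\mathrm E|Y_1|^2+\mathrm E|Y_0|^2\le2\mathrm E_x\iint|\nu(x,t)\nu(x,t')|\,|\phi((t-t')q(x))|^{m-1}dt\,dt'\le C\mathrm E_x\int|\nu|^2dt.$$

This bounds the diagonal terms of $\mathrm E|D(\nu)|^2$. For the others, write $u=tq(x)$, $u'=t'q(x')$ and

$$A=\tau(x,t)e^{-\mathrm iu'^\top x}-\phi(u-u').$$

Let $A'$ be the same expression with $(x,t)$ and $(x',t')$ exchanged. Integrating out the test observations in each of the four products gives

$$\mathrm E\{(Y_1-Y_0)\overline{(Y_2-Y_0)}\}=\mathrm E\iint\nu(x,t)\overline{\nu(x',t')}\,\phi(u-u')^{m-2}A\overline{A'}\,dt\,dt'.$$

Now $2|\nu(x,t)\nu(x',t')AA'|\le|\nu(x',t')A|^2+|\nu(x,t)A'|^2$. By symmetry, it suffices to fix $x'\in\mathcal G$ and $t'\in\mathcal T$ and to prove

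$$J:=\mathrm E\Big\{I(x\in\mathcal G)\int_{\mathcal T}|\phi(u-u')|^{m-2}|A|^2dt\Big\}\le\frac{C\Lambda_K(t')}m.\tag{A.2}$$

*Step 2: change of measure.* Put $r=\rho(u-u')$ and $H(a)=|e^{\mathrm i(a-u')^\top(x-x_0)}-1|$. Then

$$|A|\le|e^{\mathrm i(u-u')^\top x_0}-\phi(u-u')|+\mathrm E_\zeta H(\hat a_t(x)).$$

The first term has mean square $r^2/m$ over $x_0$. The likelihood ratio of $\Psi(u)+\zeta$ with respect to $\Psi(u')+\zeta$ has second moment $e^{Q(u-u')/16}$. Therefore

$$\mathrm E_{x_0}\{\mathrm E_\zeta H(\hat a_t(x))\}^2\le\min\{4,\ e^{Q(u-u')/16}h\},\qquad h:=\mathrm E_{\zeta,x_0}H(\hat a_{t'}(x'))^2\le4.$$

This also holds trivially when $\mathcal T=(0,1]$. The vector $\hat a_{t'}(x')$ in $h$ depends on neither $x$ nor $t$.

We use Lemma A.1(ii) when $r^2\le8\log m$, and the bound $4$ otherwise. In both cases,

$$e^{-r^2/4}\mathrm E(|A|^2\mid x)\le Ce^{-r^2/8}\{m^{-1}+\mathrm E(h\mid x)\}.$$

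By (A.1),

$$J\le C/m+C\mathrm E\{I(x\in\mathcal G)e^{-\Delta(x)^2/16}h\}.\tag{A.3}$$

For fixed $a$, we have $\mathrm E_{x,x_0}H(a)^2=2\rho(a-u')^2/m$. Since $\|u'\|\le2t'$, this proves (A.2) when $t'\le1$. For $t'>1$, Lemma A.2 with $(l,b)=(0,1)$ gives $\mathrm Eh\le Ct'^2/m$. It remains to obtain the bound $C\log(Kt')/m$.

*Step 3: shared frequencies.* Let $\mathcal N=\{x\in\mathcal G:\Delta(x)^2\le32\log t'\}$. On $\mathcal G\setminus\mathcal N$ the exponential in (A.3) is at most $t'^{-2}$, so this set contributes at most $C/m$.

Put $N=\min\{m,\lceil Kt'^8\rceil\}$, and let $\mathcal E$ be the event that $y_b\in\mathcal N$ for some $b\le N$. On $\mathcal E$, round the minimizer in $\Delta(y_b)$ to the nearest integer $l$. Then $|l|\le4t'+1$ and $\|a_{lb}-u'\|^2\le32\log t'+1$. Lemma A.2 gives

$$\mathrm E\{hI(\mathcal E)\}\le C\log(Kt')/m.$$

*Step 4: the remaining frequencies.* With $\alpha=\Pr(x\in\mathcal N)$, we have

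$$\Pr(x\in\mathcal N,\ \mathcal E^c)=\alpha(1-\alpha)^N\le1/N.$$

If $N=m$, the expectation of $h$ on this event is at most $4/m$.

Otherwise, fix $a$ and put $v=a-u'$. Since $\mathrm E_{x_0}H(a)^2\le\min\{4,(v^\top\tilde x)^2+v^\top\Sigma v\}$, Lemma A.1(i) gives

$$\mathrm E_x\big[I(x\in\mathcal G)\{\mathrm E_{x_0}H(a)^2\}^2\big]\le\min\Big\{16,\frac{(2K+2)\|v\|^4}{m^2}\Big\}\le\frac{CK\{\rho(v)^4+\rho(v)^8\}}{m^2}.$$

Jensen's inequality and Lemma A.2 yield $\mathrm E\{I(x\in\mathcal G)h^2\}\le CKt'^8/m^2$. By the Cauchy–Schwarz inequality, the expectation of $h$ on the event is again at most $C/m$. This proves (A.2). □

### B. Proof of Theorem 2.1

Unused coordinates are set to zero.

*Step 1: the bound $c/n$.* Let $G_1=\mathcal N(\theta,1)$ with $\theta\in\{0,n^{-1/2}\}$, and let $G_2$ be the point mass at $1$. With probability tending to one, $L=\Phi(\theta-z)$, where

$$z=(1+\bar x_1)/2+S_1/\{2n(1-\bar x_1)\}\in[0,1].$$

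For such data, the two values of $L$ differ by at least $cn^{-1/2}$. The two laws of the data are at total variation distance less than $0.4$. Hence one of the two MSEs is at least $c/n$.

Put $k=\lfloor\min\{\kappa^{1/4},p\}\rfloor$. It remains to prove the bound $c\sqrt{\log k}/n$ for large $k$. All limits below are as $k\to\infty$, uniformly in $n\ge k^{28}$.

*Step 2: the populations.* Let $A=k^{1/4}$ and $\eta=k^{-3}$. For $t\in[-A,A]^k$, put $\theta_b=t_b\sqrt{k/n}$. Let $G_2$ be the point mass at $0$, and let $G_1$ be the law of

$$x=\varepsilon e_B+\eta g.$$

Here $e_b$ is the $b$-th coordinate vector, $B$ is uniform on $\{1,\dots,k\}$, and $\varepsilon=\pm1$ with $\mathrm E(\varepsilon\mid B=b)=\theta_b$. The vector $g$ is independent of $(B,\varepsilon)$ and uniform on the unit ball of $\mathbb R^k$.

For a unit vector $u\in\mathbb R^k$, we have $1/(2k)\le\operatorname{var}(u^\top x)\le4$ and $|u^\top(x-\mu_1)|\le3$. The density of $u^\top g$ is at most $k/2$. Thus $G_1\in\mathcal P_p(18k,k^4)\subset\mathcal P_p(\kappa,M)$.

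We reveal all the variables $(B_j,\varepsilon_j,g_j)$ of the sample to the estimator. Put

$$N_b=\sum_jI(B_j=b),\qquad Y_b=\sqrt{k/n}\sum_j\varepsilon_jI(B_j=b).$$

We use the following normal approximation [6, Chapter 3]. A sum of independent centered variables $X_j$ is within $L^1$-Wasserstein distance $C\sum\mathrm E|X_j|^3/\sum\mathrm EX_j^2$ of the centered normal law with the same variance.

Given the $B_j$, the $Y_b$ are independent, with means $t_bkN_b/n$ and variances $(1-\theta_b^2)kN_b/n$. Also $\mathrm E|kN_b/n-1|\le\sqrt{k/n}$. We can therefore couple $Y$ with $Y^*\sim\mathcal N(t,I_k)$ so that

$$\mathrm E\sum_b|Y_b-Y_b^*|\le CkA\sqrt{k/n}=o(k^{-10}).\tag{A.4}$$

Let $U=|\bar x_1|^2-\operatorname{tr}(S_1)/n$, so that $\mathrm E|U|\le CA^2/n$. Since $\bar x_1=Y/\sqrt{kn}+\eta\bar g$, every possible new observation satisfies

$$\Big|\tfrac12\sqrt{kn}\,W(x)-\varepsilon Y_B\Big|\le\eta|Y|+2\eta\sqrt{kn}\,|\bar g|+\sqrt{kn}\,|U|.$$

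The right side has expectation $O(k^{-9/4})$. On the other hand, $\Pr(\min_b|Y_b^*|\le2k^{-2})\to0$. Together with (A.4), this shows that, with probability tending to one,

$$L=\frac12-\frac{\Theta}{2\sqrt{kn}},\qquad\Theta=\sum_{b=1}^kt_b\operatorname{sign}(Y_b^*).\tag{A.5}$$

*Step 3: two priors.* Let $\varphi$ be the standard normal density, and let $\pi_0(y)\propto(1+|y|)^{-8}$ be a probability density. Fix a smooth, even, nonnegative function $\chi\not\equiv0$ supported on $1\le|\omega|\le2$. Its inverse Fourier transform $\Gamma$ is a real Schwartz function with $\Gamma(0)>0$.

Put $T^2=(\log k)/12$ and $\epsilon=c_0/\sqrt k$. Let $\psi$ have Fourier transform

$$\epsilon T^{-1/2}\chi(\omega/T)e^{\omega^2/2}.$$

This transform and its first eight derivatives have $L^1$ norms at most $C\epsilon e^{3T^2}=o(1)$. Hence $|\psi|\le\pi_0$ for large $k$. Since $\int\psi=0$, the functions $\pi_\pm=\pi_0\pm\psi$ are probability densities with bounded second moments. Let the $t_b$ be independent with density $\pi_+$, or independent with density $\pi_-$.

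We have $(\psi*\varphi)(y)=\epsilon\sqrt T\,\Gamma(Ty)$ and $(\pi_0*\varphi)(y)\ge c(1+|y|)^{-8}$. Thus

$$\int\frac{(\psi*\varphi)^2}{\pi_0*\varphi}\le C\epsilon^2.$$

This integral bounds the Kullback–Leibler divergence of $\pi_\pm*\varphi$ from $\pi_0*\varphi$. By Pinsker's inequality, we can fix $c_0>0$ so that the two laws of $Y^*$ are at total variation distance at most $1/4$.

Next, $\mathrm E\{t_b\operatorname{sign}(Y_b^*)\mid t_b\}=\mathrm E(|Y_b^*|\mid t_b)-2\varphi(t_b)$. The two means of $\Theta$ therefore differ by

$$2k\epsilon\,\Big|T^{-3/2}\!\int|y|\Gamma(y)\,dy-2\sqrt T\,\Gamma(0)\Big|\ge c\sqrt k(\log k)^{1/4}.\tag{A.6}$$

Both variances are at most $Ck$.

We now condition each prior on $\max_b|t_b|\le A$. This changes every probability in the normal experiment by $O(kA^{-7})=o(1)$.

*Step 4: return to the data.* Relative to $t=0$, the log-likelihood of the revealed data is

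$$\sum_j\log(1+\theta_{B_j}\varepsilon_j)=\sum_b(t_bY_b-t_b^2/2)+O\Big(A^2\sum_b|kN_b/n-1|+A^3k^{3/2}n^{-1/2}\Big).$$

By (A.4), it differs from $\sum_b(t_bY_b^*-t_b^2/2)$ by $o_p(1)$, uniformly over its argument in $[-A,A]^k$. Hence the log-likelihood ratio of the two mixtures differs by $o_p(1)$ from that of the normal experiment.

The total variation distance between laws $P_+$ and $P_-$ is $1-\mathrm E_+\min(1,dP_-/dP_+)$. For the two laws of the data it is therefore at most $1/4+o(1)$.

By (A.5), (A.6) and Chebyshev's inequality, there are constants $L_\pm$ such that

$$\delta:=|L_+-L_-|\ge c(\log k)^{1/4}/\sqrt n,\qquad P_\pm(|L-L_\pm|\ge\delta/4)\to0.$$

The test that selects the value $L_\pm$ nearer to $\tilde L$ has error probabilities summing to at least $3/4-o(1)$. Under one of the priors, $\Pr(|\tilde L-L|\ge\delta/4)\ge1/4$. The worst-case MSE is thus at least $\delta^2/64$. □

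### C. Proof of Theorem 2.2

Write $\operatorname{Si}(z)=\int_0^zt^{-1}\sin t\,dt$. This function is bounded and 1-Lipschitz.

*Step 1: Fourier inversion.* Put $L'=1/2-\pi^{-1}\mathrm E_x\operatorname{Si}(n^7Z(x))$. Since

$$|I(z\le0)-1/2+\pi^{-1}\operatorname{Si}(z)|\le C\min(1,|z|^{-1}),$$

we have $\mathrm E(L-L')^2\le Cn^{-2}+C\Pr(|Z(x)|\le n^{-6})$.

The variable $nW(x)/2$ is affine in $x_1$, with coefficient $x-\bar x_{(-1)}$, where $\bar x_{(-1)}$ is the mean of the other $n-1$ observations. Condition (D) and Lemma A.1(iii) with $\eta=n^{-2}$ give

$$\Pr(|nW(x)/2|\le n^{-4}F)\le CMn^{-2}.$$

Also $\mathrm E\gamma(x)^2\le3(m+1)F^2$, so $\Pr(\gamma(x)>n^2F)\le Cn^{-3}$. Hence $\mathrm E(L-L')^2\le C/n$.

*Step 2: the quadratic term.* Let $\tilde x_{1j}=x_{1j}-\mu_1$ and

$$\xi=\frac1F\Big\{\frac1{n-1}\sum_{1\le j<k\le n}\tilde x_{1j}^\top\tilde x_{1k}+(\mu_1-x_*)^\top(s-m\mu_1)\Big\},\qquad w(x)=\frac F{\gamma(x)}.$$

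Expanding $W$ about $x_*$ gives

$$Z(x)=q(x)^\top s+\beta(x)-w(x)\xi,\tag{A.7}$$

where the function $\beta$ does not depend on the test observations.

By (K) and Minkowski's inequality in an eigenbasis of $\Sigma$,

$$\mathrm E(\tilde x^\top\tilde x')^4\le\kappa\,\mathrm E(\tilde x^\top\Sigma\tilde x)^2\le\kappa^2F^4.$$

For martingale differences $X_j$, Burkholder's inequality gives $\{\mathrm E(\sum X_j)^4\}^{1/2}\le C\sum(\mathrm EX_j^4)^{1/2}$. Applying it twice to each term of $\xi$ yields $\mathrm E\xi^4\le C\kappa^2$. With $R=n^{1/3}$,

$$\Pr(|\xi|>R)\le Cn^{-22/21}.\tag{A.8}$$

*Step 3: exceptional observations.* Let

$$\mathcal G=\{x:\ 1/2\le\|q(x)\|\le2,\ w(x)\le n\}.$$

By Chebyshev's inequality, each of the three quantities in the definition of $\gamma(x)^2$ estimates $\|x-x_*\|^2$ with relative error at most $1/2$, except with probability $4\kappa/m$. Their median does so except with probability $48\kappa^2/m^2$. Lemma A.1(iii) gives

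$$\Pr(w(x)>v,\ \|q(x)\|\le2\mid\mathscr F)\le CM/(v\sqrt m)\qquad(v>0).$$

Consequently,

$$\Pr(x\notin\mathcal G)\le Cn^{-4/3},\qquad\mathrm E_x\{w(x)I(x\in\mathcal G)\}\le CM\log n/\sqrt m.\tag{A.9}$$

Each integral in (2.2) is at most $C\log n$ in absolute value. By (A.8) and (A.9), the event $|\xi|>R$ and the points outside $\mathcal G$ contribute at most $C/n$ to the MSE. We discard these points from both $\hat L$ and $L'$.

*Step 4: separating the quadratic term.* Write $Rtw(x)=k+\vartheta$, with $k$ an integer and $0\le\vartheta<1$. On $\mathcal G\times(0,n^7]$ we have $k\le n^9$. For $l\ge0$, put

$$\nu_{kl}(x,t)=t^{-1}e^{\mathrm it\beta(x)}\vartheta^l\,I\{x\in\mathcal G,\ 0<t\le n^7,\ \lfloor Rtw(x)\rfloor=k\}.$$

By (A.7), the remaining part of $\hat L-L'$ equals

$$-\frac1\pi\operatorname{Im}\sum_{k=0}^{n^9}\sum_{l=0}^\infty e^{-\mathrm ik\xi/R}\frac{(-\mathrm i\xi/R)^l}{l!}D(\nu_{kl}).$$

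For $\nu_{00}$, the imaginary part is taken inside the integral. On $|\xi|\le R$, the coefficients have modulus at most $1/l!$.

For $(k,l)\ne(0,0)$, direct integration gives $\int|\nu_{kl}|^2dt\le Rw(x)/\max(k,1)^2$. We apply Lemma A.3 with $K=\kappa$, together with (A.9) and Minkowski's inequality. These terms have total root mean square at most

$$Cm^{-1/2}(\log n)^2(RM/\sqrt m)^{1/2}\le Cn^{-1/2},$$

because $RM/\sqrt m\le Cn^{-1/42}$.

*Step 5: the part of $\nu_{00}$ with $t\le1$.* Put $t_0(x)=\min\{1,1/(Rw(x))\}$ and

$$f(x,v)=I(x\in\mathcal G)\operatorname{Si}[t_0(x)\{q(x)^\top v+\beta(x)\}].$$

This part of $\operatorname{Im}D(\nu_{00})$ is $m^{-1}\sum_jf(x_j,s_j)-\mathrm E_xf(x,s)$, where $s_j=s-x_j+x_0$.

Since $\|q\|\le2$ on $\mathcal G$, replacing one summand in the second argument of $f$ by an independent copy changes $f$ by at most $8/m$ in mean square. Thus $\mathrm E_xf(x,s_j)-\mathrm E_xf(x,s)$ has mean square at most $8/m$.

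Let $\varepsilon_j=f(x_j,s_j)-\mathrm E_xf(x,s_j)$, and let $\mathrm E_j$ denote integration over $x_j$. The $\varepsilon_j$ are bounded and satisfy $\mathrm E_j\varepsilon_j=0$. For $j\ne j'$, this gives the standard covariance identity for CV (cf. [11]):

$$\mathrm E(\varepsilon_j\varepsilon_{j'})=\mathrm E\{(\varepsilon_j-\mathrm E_{j'}\varepsilon_j)(\varepsilon_{j'}-\mathrm E_j\varepsilon_{j'})\}\le C/m.$$

This part therefore has mean square at most $C/m$.

*Step 6: the part of $\nu_{00}$ with $t>1$.* Splitting the integral at $\sqrt{\log K}$ shows that

$$\int_1^\infty t^{-2}\Lambda_K(t)\,dt\le C\sqrt{\log K}.$$

Lemma A.3 with $K=\kappa$ bounds the mean square of this part by $C\sqrt{\log\kappa}/m$.

For the bound in terms of $p$, let $\Sigma^+$ be the Moore–Penrose inverse. Divide $\mathcal G$ into the set $\mathcal G_0$ where $\tilde x^\top\Sigma^+\tilde x\le4p$, and the sets $\mathcal G_j$, $j\ge1$, where $4^jp<\tilde x^\top\Sigma^+\tilde x\le4^{j+1}p$. Markov's inequality gives $\Pr(x\in\mathcal G_j\mid\mathscr F)\le4^{-j}$.

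Almost surely on $\mathcal G_j$, we have $(v^\top\tilde x)^2\le4^{j+1}p\,v^\top\Sigma v$. Lemma A.3 therefore applies there with $K=4^{j+1}p$. The root mean square of this part is at most

$$Cm^{-1/2}\sum_{j\ge0}2^{-j}\{\log(4^{j+1}p)\}^{1/4}\le Cm^{-1/2}\{\log(1+p)\}^{1/4}.$$

Taking the smaller of the two bounds and adding Steps 1–5 proves the theorem. □
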